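\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cut}{\mathcal{S}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hon}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\Co}{C_{\mathrm{omn}}}
\newcommand{\Cl}{C_{\mathrm{loc}}}
\newcommand{\Cb}{C_{\mathrm{bl}}}

\begin{document}

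\title{Coding without Side Links\\ in Networks with Jamming Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unicast over a directed acyclic network in which an adversary causally jams up to $z$ relay nodes and the honest nodes share no secrets. Che, Chen, Ho, Jaggi and Langberg gave a routing scheme for this problem. They beat it on the cockroach network by coding, after adding links of negligible capacity from the source to two relays. We ask what coding achieves without such side links. Call a node weak if at most $2z$ other relays can separate it from the source, and assume that the terminal is not weak. We give a linear program whose value is always achievable, and we prove that it is the capacity, over all codes, whenever every weak node has a single out-neighbor. This covers networks with two layers of relays, for every $z$ and arbitrary rational link capacities. On the cockroach network the capacity against one jammer is $8/3$, the routing rate. In general, negligible side links can raise the capacity by a factor arbitrarily close to $z+1$, and by no more. When relays may randomize, the same tight factor separates localized from causal omniscient jammers, although the two capacities agree in the class above. Finally, the capacity of the cockroach network against one node that both eavesdrops and jams is exactly $3/2$.
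\end{abstract}

\section{Introduction}

Network error correction~\cite{yeungcai} is well understood when the adversary controls a fixed number of links of equal capacity. Adversaries that control nodes are harder. Che {\it et al.}~\cite{che} treated them with a linear program (LP) that spreads a flow so that no $z$ nodes carry much of it. Against one causal jammer in the cockroach network of~\cite{ktt}, their routing scheme has rate $8/3$. To show that coding can do better, they add a link of small capacity from the source to each of two relays. The relays receive check-sums over these \emph{side links} and discard corrupted packets, and the rate rises to $3$.

That example changes both the code and the network. We ask which change is responsible for the gain, and more generally what the capacity is when no side links are added. The difficulty is that a poorly connected relay may see that its inputs disagree and still not know which of them is false.

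Our answer is an LP with one flow for each set of nodes that might be jammed. Two of these flows may reuse the capacity of an edge unless the two sets together separate its tail from the source. We show that this LP is achievable in every acyclic network whose terminal cannot be cut off by $2z$ relays. If every relay that can be cut off in this way has a single out-neighbor, then no code does better, even against a jammer that observes nothing. The converse turns an optimal dual solution into a family of attacks that imitate one another. In the cockroach network no code beats $8/3$, so the whole gain in~\cite{che} depends on the side links. We then find the largest factor by which negligible side links can help, and the largest factor by which omniscience can help a causal jammer. We also determine, for the cockroach network without side links, the coding rate against an eavesdropping jammer, which~\cite{che} leaves open.

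The closest earlier work is by Kosut and Kao~\cite{kosutkao}. For causal omniscient adversaries they characterize when the capacity is positive, give an erasure upper bound and a lower bound based on distributing random hashes, and exhibit a network whose capacity lies strictly between the two.\footnote{We did not have access to the full text of~\cite{kosutkao}, and have not compared its example with ours. We claim no priority for filtering by hashes, or for the bare fact that the erasure bound can fail.} Tian {\it et al.}~\cite{tian} attain the erasure bound when the source shares a secret with every node. Sayyari and Langberg~\cite{sayyari} need no shared secrets. They obtain tight rates when every node is well connected to the source, and achievable rates for some partially connected networks. Our contribution is a matching code and converse for a class that allows any number of poorly connected relays, at any depth. Kosut, Tong and Tse~\cite{ktt} study non-causal adversaries, for which the capacities are different. Kosut and Kliewer~\cite{kosutkliewer} observed that an edge of negligible capacity can matter in networks with adversarial state.

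We borrow several tools. Hashing against a jammer goes back to~\cite{jlhe} and is used in~\cite{che}. Our use of random linear combinations follows~\cite{ho,jaggisanders}. Gluing executions together is the method of Fischer, Lynch and Merritt~\cite{flm}. The use of keys from a third node to make up for low connectivity is from~\cite{desmedt,srinathan}.

\subsection{Notational Conventions}

Sets are written in calligraphic type, vectors in lower-case boldface, and random variables in upper-case boldface. Logarithms are binary. Constants in $O(\cdot)$ may depend on the network and on $z$.

\section{Model}

\subsection{Network Model}

The network is a finite directed acyclic graph $\G=(\mathcal V,\mathcal E)$ with source $s$ and terminal $t$. Every node lies on an $s$--$t$ path. Edge $e$ has a positive rational capacity $c(e)$, and parallel edges are merged. Nodes other than $s$ and $t$ are \emph{relays}. Fix $z\ge1$. The letter $\Z$ always denotes a set of at most $z$ relays.

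\begin{definition}
A node $v$ is \emph{weak} if some set of at most $2z$ relays other than $v$ meets every $s$--$v$ path. Otherwise it is \emph{strong}. The network is \emph{non-branching} if every weak relay has exactly one outgoing edge.
\end{definition}

The source is strong. By Menger's theorem, another node is strong exactly when it has an edge from $s$, or $2z+1$ internally disjoint paths from $s$. Strong nodes of a non-branching network may have any out-degree. A network with at most two relays on each $s$--$t$ path is non-branching, since a relay with no edge from $s$ can then feed only $t$.

\emph{We assume throughout that $t$ is strong.} This is the usual connectivity requirement for reliable transmission~\cite{ddwy}.

The \emph{cockroach network} has edges of capacity $2$ from $s$ to nodes $1,2,3$, and the unit edges
\[
(1,t),(1,4),(2,4),(2,5),(3,5),(3,t),(4,t),(5,t).
\]
We always consider it with $z=1$. Its weak nodes are $4$ and $5$.

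\subsection{Encoding and Decoding}

The message $\M$ is uniform on a set of size at least $2^{nR}$. A \emph{code of length $n$} is a fixed finite sequence of transmissions. Each is a bit string of prescribed length on a prescribed edge, and the lengths on $e$ total at most $nc(e)$. An honest node computes each string as an arbitrary function of what it has received earlier and of its private randomness. The source also uses $\M$. No randomness is shared in advance. We write $\X(e)$ for everything sent on $e$, and $\X(\mathcal E')$ for everything sent on a set $\mathcal E'$ of edges. At the end, $t$ outputs an estimate $\widehat\M$.\footnote{A code that runs in $n$ time slots has this form. Conversely, our codes have $O(1)$ transmissions, so pipelining many generations fits them into time slots with arbitrarily small loss of rate.}

\subsection{Adversarial Models and Communication Goals}

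The adversary knows the code, chooses $\Z$ before communication starts, and dictates all transmissions out of $\Z$. It may randomize.

\noindent 1) A {\bf blind jammer} observes nothing.

\noindent 2) A {\bf localized jammer} observes the earlier transmissions into $\Z$.

\noindent 3) A {\bf causal omniscient jammer} observes $\M$ and all earlier transmissions, but not the private randomness of honest nodes.

A rate $R$ is \emph{achievable} if there are codes with $n\to\infty$ for which $\Pr(\widehat\M\ne\M)\to0$, uniformly over $\Z$ and the jammer's strategy. The suprema of achievable rates in the three models are $\Cb\ge\Cl\ge\Co$. A blind jammer can send zeros, so the cut-set bound gives the \emph{erasure bound}
\[
\Cb\le K:=\min_{\Z}\ \operatorname{maxflow}_{s,t}(\G-\Z).
\]

\noindent 4) A {\bf localized eavesdropper/jammer} is a localized jammer from whom the message must also be hidden. Under every strategy, the mutual information between $\M$ and the transmissions into $\Z$ must be at most $\Delta$. Our converse allows $\Delta=o(n)$, and our code has $\Delta=0$.

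\section{Preliminaries}

\subsection{Two Linear Programs}

The routing rate of~\cite{che}, written $C-\lambda(z)$ there, is the value $F$ of the following program. It has a variable $g(p)\ge0$ for each $s$--$t$ path $p$.

\smallskip
\noindent{\bf Linear Program 1.} Maximize $R$ subject to
\[
\sum_{p\ni e}g(p)\le c(e)\quad\forall e,\qquad
\sum_{p:\,p\cap\Z=\emptyset}g(p)\ge R\quad\forall\Z .
\]

\begin{definition}
Distinct sets $\Z,\Z'$ that do not contain $v$ \emph{conflict at $v$} if $\Z\cup\Z'$ meets every $s$--$v$ path. A \emph{conflict family at $v$} is a collection of sets $\Z\not\ni v$ that conflict pairwise at $v$. It may have a single member.
\end{definition}

\noindent{\bf Linear Program 2.} Maximize $R$ such that, for every $\Z$, there is an $s$--$t$ flow $f_\Z\ge0$ of value $R$ supported on $\G-\Z$, and
\begin{equation}\label{eq:conflict}
\sum_{\Z\in\Fam}f_\Z(e)\le c(e)
\end{equation}
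for every edge $e$ and every conflict family $\Fam$ at the tail of $e$. We denote the optimal value by $\Phi$.

\begin{lemma}\label{lem:lp}
$K/(z+1)\le F\le\Phi\le K$. If all relays are strong, then $\Phi=K$.
\end{lemma}

\begin{proof}
The first inequality is the node version of a known bound for link failures~\cite{bno}. Give each relay the capacity $K/(z+1)$, and consider a cut made of relays and edges. If it has more than $z$ relays, they cost at least $K$. Otherwise its edges cost at least $K$. So there is a flow of value $K$ that respects the relay capacities, and any $z$ relays meet at most $zK/(z+1)$ of it.

Given a solution of LP1, let $f_\Z$ be its part on the paths avoiding $\Z$, scaled down to value $R$. A path through $v$ avoids at most one member of a conflict family at $v$. Hence \eqref{eq:conflict} holds, and $F\le\Phi$. One-member families give $f_\Z\le c$, so $\Phi\le K$. At a strong node there are no larger families, which proves the last claim.
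\end{proof}

In the cockroach network, $\{1\}$ and $\{2\}$ conflict at node $4$, and $\{2\}$ and $\{3\}$ conflict at node $5$. The edges into $t$ give
\begin{align*}
R&\le 2+f_{\{1\}}(4,t),\\
R&\le 2+f_{\{2\}}(4,t)+f_{\{2\}}(5,t),\\
R&\le 2+f_{\{3\}}(5,t).
\end{align*}
Adding and using \eqref{eq:conflict} gives $3R\le8$. There is a flow of value $4$ with $1/3$ on each of $(1,4)$ and $(3,5)$, and it loads no relay by more than $4/3$. So $F=\Phi=8/3$, while $K=3$.

\begin{remark}
For $z=1$, LP2 has polynomial size. A set that by itself separates $s$ from $v$ sends no flow through $v$, so it can be dropped from the families at $v$. The remaining families have at most two members. Indeed, suppose that $\{a\},\{b\},\{d\}$ form one, with $a,b,d$ in topological order. Take an $s$--$v$ path avoiding $a$ and another avoiding $d$. Both contain $b$. Following the first up to $b$ and then the second avoids $\{a,d\}$, a contradiction.
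\end{remark}

\subsection{Packets and Checks}

Let $\ell\to\infty$, and let $q$ be a power of two with $\ell^2\le q<2\ell^2$. The source holds a matrix $X\in\Fq^{k\times\ell}$, where $k=O(1)$. A \emph{packet} is a pair $(\boldsymbol\gamma,\mathbf y)\in\Fq^k\times\Fq^\ell$ of row vectors. It is \emph{genuine} if $\mathbf y=\boldsymbol\gamma X$. When the code prescribes the \emph{header} $\boldsymbol\gamma$, the receiver supplies it and only $\mathbf y$ is sent.

Put $\boldsymbol\rho(r)=(1,r,\dots,r^{\ell-1})^T$. A \emph{check} is a pair $(r,\mathbf h)\in\Fq\times\Fq^{k}$, with $\mathbf h$ a column. It is \emph{true} if $\mathbf h=X\boldsymbol\rho(r)$. A packet \emph{passes} it if $\mathbf y\boldsymbol\rho(r)=\boldsymbol\gamma\mathbf h$.

\begin{lemma}\label{lem:check}
A genuine packet passes every true check. If $r$ is drawn uniformly from at least $q/2$ values after a non-genuine packet has been sent, then that packet passes the true check with probability at most $2/\ell$.
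\end{lemma}

\begin{proof}
The packet passes exactly when $(\mathbf y-\boldsymbol\gamma X)\boldsymbol\rho(r)=0$. For a non-genuine packet, the left side is a nonzero polynomial in $r$ of degree less than $\ell$.
\end{proof}

We call a true check drawn in this way \emph{fresh}. Each code below has $O(1)$ packets and checks. So with probability $1-O(1/\ell)$, no non-genuine packet passes a fresh check. We include this term in the error probability without further mention.

\section{Main Results}

\begin{table}[t]
\centering
\caption{Rates for the cockroach network, $z=1$}
\begin{tabular}{|l|c|c|}
\hline
 & Localized or causal & Eavesdropper/\\
 & omniscient jammer & jammer\\ \hline\hline
Routing \cite{che} & $8/3$ & $4/3$\\ \hline
Coding \cite{che} & $3$, with side links & open\\ \hline
Capacity, no side links & $\mathbf{8/3}$ & $\mathbf{3/2}$\\ \hline
\end{tabular}
\end{table}

All networks in these statements are acyclic and have a strong terminal.

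\begin{theorem}\label{thm:ach}
In every such network, $\Co\ge\Phi$. Only the source needs to randomize.
\end{theorem}

\begin{theorem}\label{thm:cap}
If the network is non-branching, then
\[
\Co=\Cl=\Cb=\Phi .
\]
\end{theorem}

In the following case, no code has a higher rate than routing.

\begin{corollary}\label{cor:routing}
Suppose that the relays form two layers $\mathcal A$ and $\mathcal B$, and that every edge goes from $s$ to $\mathcal A$, from $\mathcal A$ to $\mathcal B$, or into $t$. Suppose also that each node of $\mathcal B$ has at most two in-neighbors, and that $c(s,a)$ is at least the total capacity leaving $a$ for each $a\in\mathcal A$. Then $\Co=\Cl=\Cb=F$. For the cockroach network all three equal $8/3$.
\end{corollary}

The next theorem measures what side links and omniscience can be worth. The ratios in (b) and (c) tend to $z+1$ as $m\to\infty$, which is optimal by (a).

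\begin{theorem}\label{thm:gap}
(a) We always have $K/(z+1)\le\Co\le\Cl\le\Cb\le K$. Adding side links of total capacity $\epsilon$ raises any one of these capacities, $C$, to at most $(z+1)C+\epsilon$.

(b) For every $m>z$ there is a two-layer network with $\Cb\le1+m/(z+1)$ in which side links of arbitrarily small total capacity give $\Co\ge m-z$.

(c) For every $m>z$ there is a network with $\Co\le1+m/(z+1)$ and $\Cl\ge m-z$. The code for the second bound uses private randomness at relays.
\end{theorem}

\begin{theorem}\label{thm:sec}
The capacity of the cockroach network, without side links, against one localized eavesdropper/jammer is $3/2$.
\end{theorem}

\section{Proofs}

\subsection{Causal Omniscient Jamming}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Take a rational optimal solution of LP2. Choose a positive integer $\tau$ such that $k=\tau\Phi$ and all $\tau f_\Z(e)$ and $\tau c(e)$ are integers. The message is $X$, and edge $e$ carries $\tau c(e)$ packets. Nodes are processed in topological order.

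{\bf Source:} The source sends genuine packets with independent uniform headers. When the turn of a node $v\ne s$ comes, all packets into $v$ have been sent. The source then draws a \emph{label} for $v$. The label contains a fresh check. For each edge $e$ leaving $v$, it also contains a list of $\tau c(e)$ independent uniform coefficient vectors, with one coordinate per packet entering $v$. The source sends the label separately along every $s$--$v$ path, and honest relays forward it unchanged.

{\bf Relays:} Say that $\Z\not\ni v$ \emph{supports} a label $\chi$ at $v$ if some $s$--$v$ path avoids $\Z$ and every such path delivered $\chi$. For each supported $\chi$, node $v$ does the following. It treats the packets that fail the check in $\chi$ as zero. On each outgoing edge $e$ it then sends the first
\begin{equation}\label{eq:share}
\tau\max\{f_\Z(e):\Z\text{ supports }\chi\}
\end{equation}
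linear combinations listed in $\chi$.

If two sets support different labels, no $s$--$v$ path avoids both. So the maximizers in \eqref{eq:share}, one for each $\chi$, form a conflict family at $v$. By \eqref{eq:conflict}, at most $\tau c(e)$ packets are sent on $e$. Unused positions are filled with zero packets.

{\bf Terminal:} Let $\Z$ be the jammed set. Since $t$ is strong, $\Z$ supports the true label at $t$, and no other label is supported there. The terminal keeps the packets that pass its check, which are the genuine ones. It recovers $X$ if their headers span $\Fq^k$.

To see that they do, decompose $\tau f_\Z$ into $k$ unit paths. At every relay on these paths, $\Z$ supports the true label. That relay therefore sends on $e$ at least the first $\tau f_\Z(e)$ true combinations of its genuine packets. Assign these to the paths through $e$, and do the same with the packets sent by the source.

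Keep one packet for each path, starting at $s$ with the $k$ rows of $X$ and unit headers. Advance the packets one at a time in topological order, replacing the packet that enters a node by the one assigned to the next edge of its path. Suppose that the $k$ current headers are independent. The packets entering a node were fixed before its coefficients were drawn. So, given the current headers and those packets, the new header is uniform in a subspace that contains the old one. It lies in the span of the other $k-1$ with probability $1/q$. Hence $t$ obtains $k$ independent headers with probability at least $1-k|\mathcal V|/q$.

Edge $e$ carries $\tau c(e)\ell+O(1)$ field symbols, labels included. So $n=(\tau\ell+O(1))\log q$ suffices, and the rate tends to $k/\tau=\Phi$.
\end{proof}

The overhead is independent of $\ell$, but it may be exponential in the size of the network.

\subsection{Blind Jamming}

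\begin{proof}[Proof of Theorem~\ref{thm:cap}]
By Theorem~\ref{thm:ach}, it suffices to prove $\Cb\le\Phi$. Fix a code of length $n$.

{\bf Step 1: The dual solution.}
A \emph{scenario} is a pair $(\Z,\Cut)$, where $\Cut$ is an inclusion-minimal set of edges of $\G-\Z$ meeting all $s$--$t$ paths of $\G-\Z$. By the max-flow min-cut theorem, the value of LP2 is unchanged if the $f_\Z(e)$ are arbitrary nonnegative numbers satisfying \eqref{eq:conflict} and $\sum_{e\in\Cut}f_\Z(e)\ge R$ for every scenario. LP duality gives rational weights $w(\Z,\Cut)\ge0$ with sum $1$, and rational $\mu(e,\Fam)\ge0$, such that
\begin{gather*}
\sum_{\Fam\ni\Z}\mu(e,\Fam)\ge\sum_{\Cut\ni e}w(\Z,\Cut)\quad\forall e,\Z,\\
\sum_{e,\Fam}c(e)\mu(e,\Fam)=\Phi .
\end{gather*}

Multiply by a common denominator $N$. We obtain a list of scenarios $(\Z_i,\Cut_i)$, $1\le i\le N$, and for each $e$ a list of $N_e$ conflict families at its tail. Both lists may have repetitions, and
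\begin{equation}\label{eq:dual}
\sum_e c(e)N_e=N\Phi .
\end{equation}
Each $\Z$ occurs in at least as many entries of the list at $e$ as there are indices $i$ with $\Z_i=\Z$ and $e\in\Cut_i$. Assign those indices to distinct entries containing $\Z$. This partitions $\{i:e\in\Cut_i\}$ into at most $N_e$ \emph{groups}. For distinct $i,j$ in one group, $\Z_i$ and $\Z_j$ conflict at the tail of $e$. In particular, the groups are singletons if that tail is strong.

{\bf Step 2: Trees of weak nodes.}
For a weak node $v$, let $\T_v$ be the set of nodes having a path to $v$ that consists entirely of weak nodes. It includes $v$. The network is non-branching, so $\T_v$ is a tree directed towards $v$, and its only exit is the edge leaving $v$. Call the edges entering $\T_v$ from outside its \emph{inputs}. Their tails are strong. For $\Z\not\ni v$, let $\Hon_v(\Z)$ be the set of inputs whose tail and whose onward path to $v$ both avoid $\Z$. We need two facts.

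(i) \emph{If $\Z$ and $\Z'$ conflict at $v$, then $\Hon_v(\Z)\cap\Hon_v(\Z')=\emptyset$.} The tail of a common input would be a strong node outside $\Z\cup\Z'$. Some path from $s$ to that node would avoid $\Z\cup\Z'$, and it would extend to $v$ through the tree.

(ii) \emph{The trees of the weak tails of distinct edges of $\Cut_i$ are disjoint.} If two of them meet, following the unique outgoing edges shows that one root $v$ lies in the tree of the other root $v'$. Every $s$--$t$ path through the edge leaving $v$ then uses the edge leaving $v'$. This contradicts the minimality of $\Cut_i$.

{\bf Step 3: The attacks.}
We define $N$ random executions. In execution $i$, for each $e\in\Cut_i$ with a weak tail $v$, replace $\T_v$ by a \emph{box}. Let $\mathcal J$ be the group of $i$ at $e$. The box produces $\X(e)$ by running the honest encoders of all nodes of $\T_v$, with new randomness, on the following inputs.
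\begin{itemize}
\item On $\Hon_v(\Z_i)$ it uses the actual transmissions.
\item For each $j\in\mathcal J\setminus\{i\}$, it uses on $\Hon_v(\Z_j)$ a new, independent sample from the law that $\X(\Hon_v(\Z_j))$ has in execution $j$.
\item On all other inputs it uses zeros.
\end{itemize}
Outside the boxes, nodes of $\Z_i$ send zeros and all other nodes are honest.

These instructions are consistent by (i) and (ii). They are also not circular. Build all $N$ executions together in topological order, placing each box at the position of its root $v$. The laws that it needs concern outputs of strong nodes preceding $v$, and these are already defined in every execution.

A blind jammer on $\Z_i$ can reproduce the law of $(\M,\widehat\M)$ in execution $i$. It draws all the samples in advance. Consider an input of a box that is not in $\Hon_v(\Z_i)$. If its onward path to $v$ contains no jammed node, then its tail is jammed, and the jammer sends the prescribed string on it. Otherwise let $u$ be the last jammed node on that path. No input of the subtree $\T_u$ is in $\Hon_v(\Z_i)$. So the jammer knows all the strings prescribed for $\T_u$, simulates that subtree privately, and sends the result from $u$. On all its other edges it sends zeros. The honest nodes on the remaining paths to $v$ complete the computation of the box.

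{\bf Step 4: A cut bound for each execution.}
Write $I_i$ for mutual information in execution $i$. For $e\in\Cut_i$ with tail $v$, put
\[
\iota_i(e)=\begin{cases}
nc(e), & v\text{ strong},\\
I_i\big(\X(\Hon_v(\Z_i));\X(e)\big), & v\text{ weak}.
\end{cases}
\]
We claim that
\begin{equation}\label{eq:cut}
I_i(\M;\widehat\M)\le\sum_{e\in\Cut_i}\iota_i(e).
\end{equation}

Let $\W$ be the set of nodes that can reach $t$ in $\G-\Z_i-\Cut_i$. It contains neither $s$, nor a jammed node, nor a node of a box. An edge entering $\W$ from outside either belongs to $\Cut_i$, or leaves a jammed node and carries zeros. List the variables $\X(e)$, $e\in\Cut_i$, and the complete outputs of the nodes of $\W$, in the topological order of the nodes that produce them. The list ends with $\widehat\M$. Expand the mutual information between $\M$ and this list by the chain rule.

A node of $\W$ contributes zero, because its output is computed from earlier entries and independent randomness. An edge of $\Cut_i$ with a strong tail contributes at most $nc(e)$. For an edge with a weak tail $v$, the output of the box is conditionally independent of $\M$ and of all earlier entries, given $\X(\Hon_v(\Z_i))$. By data processing it contributes at most $\iota_i(e)$. This proves \eqref{eq:cut}.

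{\bf Step 5: Each group pays once.}
Let $\mathcal J$ be a group at an edge $e$ with a weak tail $v$. In every execution $i\in\mathcal J$, the inputs $\U_j$ that the box uses on the sets $\Hon_v(\Z_j)$, $j\in\mathcal J$, are independent. Each $\U_j$ has the law that it has in execution $j$, and the other inputs are zero. So the joint law of $\big((\U_j)_{j\in\mathcal J},\X(e)\big)$ is the same for all $i\in\mathcal J$. By independence,
\begin{align*}
\sum_{i\in\mathcal J}\iota_i(e)&=\sum_{i\in\mathcal J}I(\U_i;\X(e))\\
&\le I\big((\U_i)_{i\in\mathcal J};\X(e)\big)\le nc(e).
\end{align*}
The same bound holds for a singleton group at a strong tail. Summing \eqref{eq:cut} over $i$ and using \eqref{eq:dual},
\[
\sum_{i=1}^N I_i(\M;\widehat\M)\le n\sum_e c(e)N_e=nN\Phi .
\]
So some blind attack has $I(\M;\widehat\M)\le n\Phi$. If its error probability is $P_e$, Fano's inequality gives $(1-P_e)R\le\Phi+1/n$.
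\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:routing}]
By Theorem~\ref{thm:cap} and Lemma~\ref{lem:lp}, it suffices to show $F\ge\Phi$. Take an optimal solution of LP2.

Let $b\in\mathcal B$ have two in-neighbors $a,a'$. Let $y$ be the maximum of $f_\Z(b,t)$ over the sets with $a'\in\Z$ and $a,b\notin\Z$. Define $y'$ with $a$ and $a'$ exchanged. Flow conservation gives $y\le c(a,b)$ and $y'\le c(a',b)$. The two maximizers conflict at $b$, so $y+y'\le c(b,t)$. Increase $y$ and $y'$ within these constraints until
\[
y+y'=\min\{c(b,t),\ c(a,b)+c(a',b)\}.
\]
Route $y$ along $s,a,b,t$ and $y'$ along $s,a',b,t$. Do this for every such $b$, and give each remaining path the smallest capacity of its edges.

The hypothesis on $c(s,a)$ makes this routing feasible. For every $\Z$ and every edge $e$ into $t$, the routed flow on $e$ that avoids $\Z$ is at least $f_\Z(e)$. Summing over these edges gives $F\ge\Phi$.
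\end{proof}

\subsection{Side Links and Omniscience}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(a) The inequalities follow from Lemma~\ref{lem:lp}, Theorem~\ref{thm:ach} and the erasure bound. The added links raise $K$ by at most $\epsilon$.

(b) Take relays $a_0,\dots,a_z$ and $b_1,\dots,b_m$. The edges $(s,a_i)$ have capacity $m$. All edges $(a_i,b_j)$ and $(b_j,t)$ are present, as is $(s,t)$, each with capacity $1$. The $z+1$ sets $\Z_i=\{a_0,\dots,a_z\}\setminus\{a_i\}$ form a conflict family at every $b_j$. Adding their flows into $t$ gives $(z+1)\Phi\le m+z+1$, and Theorem~\ref{thm:cap} bounds $\Cb$.

Deleting $z$ relays leaves some $a_i$ and at least $m-z$ of the $b_j$, so $K\ge m-z$. Side links to all the $b_j$ make every relay strong. Lemma~\ref{lem:lp} and Theorem~\ref{thm:ach} then give $\Co\ge m-z$.

(c) Start from the network of (b), without its side links. For $1\le h\le2z+1$, add relays $d_h,u_h$ and the edges
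\[
(a_0,d_h),\ (d_h,u_h),\ (d_h,b_j),\ (s,u_h),\ (u_h,a_i),
\]
for all $j$ and all $i\ge1$. They may have any positive capacities. The graph remains acyclic.

{\bf The localized jammer.} Take $k=m-z$, and prescribe $m$ headers of which any $k$ are independent. The source sends all $m$ packets to each $a_i$, which forwards the $j$th to $b_j$. The source then sends one fresh check $\chi$ to all the $u_h$. Regard checks as elements of the field $\mathbb E$ of order $q^{k+1}$.

For each $j$, node $d_h$ draws a new uniform key $(\alpha,\beta)\in\mathbb E^2$ and sends it to $u_h$ and to $b_j$. Node $u_h$ sends the pair $(\chi,\alpha\chi+\beta)$ to $b_j$ through each of $a_1,\dots,a_z$. Node $b_j$ \emph{accepts} $\chi'$ if, for at least $z+1$ indices $h$, it receives $\chi'$ with the correct tag for the key from $d_h$. If it accepts a check, it forwards a packet that passes it. Otherwise it forwards the packet from $a_0$.

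Call $h$ \emph{clean} if $d_h$ and $u_h$ are honest. At most $z$ indices are not clean. Let $b_j$ be honest and $h$ clean. The jammer's view depends on their key only through $\alpha\chi+\beta$, which is independent of $\alpha$. So each forged pair with $\chi'\ne\chi$ has the correct tag with probability $1/|\mathbb E|$. With probability tending to one, $b_j$ therefore accepts nothing other than $\chi$.

Node $b_j$ always holds a genuine packet, since some $a_i$ is honest. If it accepts $\chi$, it forwards a genuine packet. If it does not, then all of $a_1,\dots,a_z$ are jammed, so the packet from $a_0$ is genuine. Thus at least $m-z$ genuine packets reach $t$, which identifies them with a fresh check sent on $(s,t)$. The new edges carry $O(1)$ field symbols, so the rate tends to $m-z$.

{\bf The omniscient jammer.} Given any code, form the following system. It has one shared copy of each $d_h$ and each $b_j$. For each $0\le i\le z$ it has a private part, consisting of $a_i$ and copies of $s$, $t$ and all the $u_h$. The parts have independent messages $\M_i$. Shared nodes take their input from $a_i$ in part $i$, and deliver their outputs to every part. Within part $i$, transmissions addressed to the other first-layer nodes $a_{i'}$ are discarded. Every node runs the honest code.

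Part $i$ together with the shared nodes is an execution of the real network with $\Z_i$ jammed. Indeed, a causal omniscient jammer can simulate the other parts. It draws their messages itself, feeds them the transmissions it observes on the edges $(d_h,u_h)$, and sends from each jammed $a_{i'}$ what the simulated node sends. So the terminal of each part decodes its message with error probability at most that of the code.

Let $\Y$ collect the inputs of all these terminals. It consists of $m$ shared unit edges and $z+1$ private ones. By independence of the messages,
\[
\sum_{i=0}^z I(\M_i;\Y)\le H(\Y)\le n(m+z+1).
\]
Fano's inequality gives $\Co\le1+m/(z+1)$.
\end{proof}

\subsection{Localized Eavesdropping and Jamming}

\begin{proof}[Proof of Theorem~\ref{thm:sec}]
{\bf Converse:} The adversary may behave honestly. So in the honest execution, the input of each relay carries at most $\Delta$ bits about $\M$. Let $\U_1$ and $\U_2$ be independent, with the honest laws of $\X(1,4)$ and $\X(2,4)$. Let $\Y$ be the output of node $4$ on these inputs. Then $I(\U_1;\Y)+I(\U_2;\Y)\le n$.

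First let node $1$ send zeros to $t$ and an independent sample of $\U_1$ to node $4$. The input of node $5$ is unaffected, so $\X(5,t)$ carries at most $\Delta$ bits about $\M$. The edge $(3,t)$ adds at most $n$. Given $\X(2,4)$, the variable $\X(4,t)$ is independent of $\M$ and of these two edges. Hence
\[
I(\M;\widehat\M)\le\Delta+n+I(\U_2;\Y).
\]
Next let node $2$ send zeros to node $5$ and an independent sample of $\U_2$ to node $4$. Now $(\X(3,t),\X(5,t))$ is a randomized function of the input of node $3$, and carries at most $\Delta$ bits about $\M$. Adding the edges $(1,t)$ and $(4,t)$ as before,
\[
I(\M;\widehat\M)\le\Delta+n+I(\U_1;\Y).
\]
One of the two bounds is at most $3n/2+\Delta$. Fano's inequality gives $R\le3/2$.

{\bf Source:} Let $X$ have rows $\vm_1,\vm_2,\vm_3,\vk_1,\vk_2,\vk_3$. The rows $\vk_i$ and the first three columns of $X$ are uniformly random. The other $3(\ell-3)$ entries are the message. (The random columns mask the checks; compare the padded hashes of~\cite{sayyari}.) Fix $\theta\in\Fq\setminus\{0,1\}$. For $i=1,2,3$, the source sends
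\[
\va_i=\vk_i,\qquad \vb_i=\vk_i+\vm_i,\qquad \vc_i=\vk_i+\theta\vm_i
\]
to nodes $1$, $2$ and $3$, respectively.

{\bf Relays:} The first layer sends
\begin{align*}
(1,t)&:\ \va_1,\va_2, & (3,t)&:\ \vc_1,\vc_2,\\
(1,4)&:\ \va_2+\va_3, & (3,5)&:\ \vc_1+\vc_3,\\
(2,4)&:\ \vb_1,\vb_3, & (2,5)&:\ \vb_2,\vb_3 .
\end{align*}
The source then sends a fresh check to node $4$ along both paths to it, and another to node $5$ in the same way. Each of these nodes is \emph{satisfied} if its two copies agree and its three packets pass. It tells $t$ whether it is satisfied, and it sends two packets computed from those it received:
\[
\begin{array}{c|c|c}
 & \text{satisfied} & \text{not satisfied}\\ \hline
(4,t) & \vb_1,\ \va_2+\va_3-\vb_3 & \vb_1,\ \va_2+\va_3\\
(5,t) & \vb_2,\ \vc_1+\vc_3-\vb_3 & \vb_2,\ \vc_1+\vc_3
\end{array}
\]
One of the two copies of a check is true, so a satisfied honest node holds only genuine packets. An honest node with two honest in-neighbors is satisfied.

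{\bf Terminal:} A third fresh check is sent to $t$ along three internally disjoint paths. The source draws the three evaluation points without repetition. The terminal takes the majority of its copies and discards the non-genuine packets. Note that
\begin{equation}\label{eq:m3}
\begin{aligned}
\va_2+\va_3-\vb_3&=\va_2-\vm_3,\\
\vc_1+\vc_3-\vb_3&=\vc_1+(\theta-1)\vm_3,
\end{aligned}
\end{equation}
and that any two of $\va_i,\vb_i,\vc_i$ determine $\vm_i$.

If node $1$ is jammed, $t$ has $\vb_1,\vb_2,\vc_1,\vc_2$ and the second packet of \eqref{eq:m3}. If node $3$ is jammed, it has $\va_1,\va_2,\vb_1,\vb_2$ and the first packet of \eqref{eq:m3}. Either list determines the message. In all other cases $t$ has $\va_1,\va_2,\vc_1,\vc_2$, and hence $\vm_1,\vm_2$. If an honest node among $4$ and $5$ is satisfied, \eqref{eq:m3} gives $\vm_3$. Otherwise node $2$ is jammed and neither is satisfied. Then $t$ has $\va_2+\va_3$ and $\vc_1+\vc_3$, which give $\va_3$, $\vc_3$ and $\vm_3$.

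Each unit edge carries at most $2\ell+O(1)$ symbols, and each source edge carries $3\ell+O(1)$. So the rate tends to $3/2$.

{\bf Secrecy:} The graph is acyclic, so the jammed node cannot affect its own input. That input consists of some checks and of $\Gamma X$, for a $3\times6$ matrix $\Gamma$. The key parts of the three packets are $\vk_1,\vk_2,\vk_3$ at nodes $1,2,3$. They are $\vk_2+\vk_3,\vk_1,\vk_3$ at node $4$, and $\vk_1+\vk_3,\vk_2,\vk_3$ at node $5$. In every case they are linearly independent.

Write $X=[P\ \,X']$, where $P$ consists of the first three columns. Then $\Gamma X'$ is uniform for every message. Reveal all three checks to the adversary, and condition on their evaluation points. The check values form the matrix $D=PV+X'V'$, where $V$ is an invertible $3\times3$ Vandermonde matrix and $V'$ is fixed. So $D$ is uniform and independent of $X'$, and
\[
\Gamma P=(\Gamma D-\Gamma X'V')V^{-1}.
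\]
The adversary's input is thus a function of the evaluation points, $D$ and $\Gamma X'$. These are jointly independent of the message, so $\Delta=0$.
\end{proof}

\section{Beyond Non-Branching Networks}

Theorem~\ref{thm:gap}(c) shows that $\Cl$ can exceed $\Phi$ when weak nodes branch. The same is true of $\Co$, for a different reason. An honest branching relay repeats the same false packet to several nodes, and this lets them cancel it.

\begin{proposition}
For $z=1$ there is an acyclic network with a strong terminal in which $\Phi\le24/5$ and $\Co\ge5$.
\end{proposition}

\begin{proof}
Take relays $a,a'$ with $c(s,a)=c(s,a')=6$. Attach three copies of a butterfly with relays $d,d',v,w,p,p'$ and unit edges
\begin{gather*}
(a,d),\ (a,p),\ (d,v),\ (d,p),\ (w,p),\ (p,t),\ (v,w),\\
(a',d'),\ (a',p'),\ (d',v),\ (d',p'),\ (w,p'),\ (p',t).
\end{gather*}
Join $s$ to every $p$ and $p'$ by an edge of capacity $1/10$. Then $t$ is strong.

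In one butterfly, $f_{\{a\}}$ delivers at most $1$ through $p'$, and at most $f_{\{a\}}(v,w)+1/10$ through $p$. The symmetric statement holds for $f_{\{a'\}}$. Since $\{a\}$ and $\{a'\}$ conflict at $v$, we get $2\Phi\le3(3+1/5)$.

For the code, take $k=5$ and six packets, any five of which have independent headers. Send all six to both $a$ and $a'$, and assign two of them, $\mathbf x$ and $\mathbf x'$, to each butterfly. Node $a$ sends $\mathbf x$ to $d$ and $\mathbf x'$ to $p$. Node $a'$ sends $\mathbf x'$ to $d'$ and $\mathbf x$ to $p'$. Nodes $d,d',w$ copy their input, and $v$ adds its inputs.

Node $p$ has two candidates for $\mathbf x'$: the packet from $a$, and the packet from $w$ minus the packet from $d$. The first is genuine if $a$ is honest. The second is genuine if $a$ is jammed, since whatever $a$ sent to $d$ cancels. Node $p$ selects a genuine candidate with a fresh check from $s$ and forwards it. Node $p'$ acts symmetrically. At least five genuine packets reach $t$, which identifies them with a fresh check sent along three internally disjoint paths.
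\end{proof}

So the non-branching hypothesis of Theorem~\ref{thm:cap} cannot be dropped for any of the three jammers. When weak nodes branch, our results place each capacity between $\Phi$ and $K\le(z+1)\Phi$, and we leave its exact value open.

\end{document}
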